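# Likelihood-Ratio Order Ranks Time-Varying Auctions

Claude

*Autonomous unpublished manuscript*

## Abstract

When the value distribution moves, first-price bidders lag behind their equilibrium, while second-price bidders stay truthful. Fujimoto, Ariu, and Abe showed that this lag benefits the bidders if the environment switches among finitely many uniform distributions whose width grows with their lower end. Their bidders learn a single number. We prove the same ranking for smooth families of arbitrary shape ordered by likelihood ratio, with bidders who learn their entire bidding function by gradient ascent on value thresholds. Along every measurable path of the environment, the average first-price payoff is at least the second-price payoff minus $C/T$. For strictly ordered families, revenue equivalence holds exactly when the environment asymptotically stops moving. The order cannot be dropped. In the original one-parameter model, we also find the best possible bounds on the payoff gap for every compact set of states, monotone or not.

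## 1 Introduction

A seller often has to choose between a first-price and a second-price auction. With symmetric, independent, and private values, the two yield the same equilibrium revenue [7, 8]. With affiliated values, the second-price auction yields at least as much, by the linkage principle of Milgrom and Weber [6]. Both results assume equilibrium play.

Fujimoto, Ariu, and Abe [2] removed this assumption by letting gradient learners track a moving distribution. Their main theorem concerns finitely many uniform distributions. If a higher lower end (basis value) always comes with a larger width (value interval), bidders prefer the first-price auction in the long run. The proof uses the fact that the payoff gap is proportional to the velocity of one learned parameter. Other distributions are studied only numerically.

Related work addresses different comparisons. Kumar, Schneider, and Sivan [5] run gradient ascent on value thresholds and bound the seller's revenue by that of the optimal auction. Their extension to changing distributions has an error that depends on the accumulated change. Bichler, Hierhager, and Höhener [1] prove convergence of symmetric gradient play over bidding functions in a fixed environment. Hu et al. [3] study one bidder's regret in a changing environment. To our knowledge, the following question has remained open.

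*Can the two auctions be ranked under learning for general distributions, however the environment moves?*

Our contributions are the following.

- **We prove the ranking for families ordered by likelihood ratio.** The states may form a continuum, the support may be unbounded, and the bidding function has no parametric form (Thm. 1). A version for uniform distributions holds under a weaker hypothesis than that of [2] (Thm. 3).
- **We determine when the ranking is strict.** The gap is bounded below by a mean squared variation of the environment, and it vanishes if and only if that variation does (Thm. 2).
- **We solve the original model for arbitrary sets of states.** For the one-parameter learner of [2], we give the extreme long-run gaps in closed form. This strengthens all three theorems of [2] in their own setting (Thm. 4).

### 1.1 Potential-Function Analysis

We bound the payoff gap below by the time derivative of a bounded potential. A one-dimensional form of this argument is implicit in [2]. Threshold coordinates, and potentials that bound revenue in these coordinates, are due to [5]. The difficulty here is that one potential on a function space must work for all states at once. We build it from the family of equilibrium bidding curves, in the spirit of Weierstrass's fields of extremals in the calculus of variations.

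## 2 Preliminary: Static Environment

### 2.1 Setting

There are $n\ge2$ bidders. In state $\theta$, their private values are independent, with density $f_\theta$ and distribution function $F_\theta$. We write
$$G_\theta=F_\theta^{n-1},\qquad g_\theta=G_\theta',\qquad \gamma_\theta=\frac{g_\theta}{G_\theta},\qquad r_\theta=\frac{1-F_\theta}{f_\theta}.$$
A prime on a function denotes its derivative in the value $v$.

### 2.2 Equilibrium Analysis

Second-price bidders bid truthfully. The symmetric first-price equilibrium [4] is
$$\beta_\theta(v)=v-\frac{1}{G_\theta(v)}\int_0^vG_\theta(z)\,dz,\qquad \beta_\theta'=(v-\beta_\theta)\gamma_\theta. \tag{1}$$
Suppose that all first-price bidders instead use a strictly increasing function $b$. By revenue equivalence at $\beta_\theta$, the first-price payoff minus the second-price payoff is
$$D(v)=(\beta_\theta(v)-b(v))G_\theta(v)\ \text{ at value }v,\qquad \Gamma_\theta(b)=\int Df_\theta\,dv\ \text{ ex ante}. \tag{2}$$

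## 3 Time-Varying Value Distribution

The state now follows a measurable path $\theta(t)$. As in [2], bidders share a strategy and observe the gradient of their own expected payoff.

### 3.1 Learning Dynamics

The learned parameters are the thresholds $\xi(y)=b^{-1}(y)$, one for each bid $y$. A threshold located at $v$ follows its payoff gradient with learning rate $\lambda(v)>0$. In terms of $b$, this reads (Appendix A)
$$\partial_tb=\lambda f_{\theta(t)}\big[(v-b)g_{\theta(t)}-b'G_{\theta(t)}\big]=\lambda f_{\theta(t)}D'. \tag{3}$$

**Remark on coordinates.** Eq. (3) is the learning rule of [2] with thresholds as the parameters. The choice $\lambda\equiv1$ is plain gradient ascent. The choice $\lambda=f^{-2}$ is plain gradient ascent on the quantiles $F(\xi(y))$ of a fixed reference distribution. Gradient dynamics depend on coordinates, and we make no claim about ascent on the bids themselves as in [1]. Section 4.3 treats the one-parameter learner of [2].

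### 3.2 Long-Run Payoff

The difference between the time-averaged payoffs is
$$\Delta(T)=\bar w^{\rm 1st}(T)-\bar w^{\rm 2nd}(T)=\frac1T\int_0^T\Gamma_{\theta(t)}(b_t)\,dt .$$
Both auctions allocate efficiently, so the seller's average second-price revenue exceeds the first-price revenue by $n\Delta(T)$. We measure the movement of the environment by
$$V(T)=\frac1T\iint_{0\le t\le t'\le\min(t+1,T)}|\theta(t')-\theta(t)|^2\,dt\,dt' .$$
Throughout, $k$ and $K$ are positive constants that do not depend on $T$ or on the path. They may change from line to line.

## 4 Theoretical Results

**Definition 1 (Ordered family).** Let $\Theta\subset\mathbb R$ be compact, with least element $L$ and greatest element $H$. A family $(f_\theta)_{\theta\in\Theta}$ of positive densities on $I=(m,M)$, where $0\le m<M\le\infty$, is *ordered* if:

- each density has finite mean;
- $f_\theta(v)$ and $f_\theta'(v)$ are jointly continuous on $\Theta\times I$;
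- $f_\theta/f_\tau$ is nondecreasing whenever $\tau<\theta$.

It is *strictly ordered* if there are also $\kappa>0$ and a compact interval $J\subset I$ of positive length such that, for all $\tau<\theta$,
$$\big(\log (f_\theta/f_\tau)\big)'\ge\kappa(\theta-\tau)\ \text{ on }J,\qquad \sup_v|F_\theta-F_\tau|\le(\theta-\tau)/\kappa .$$

**Definition 2 (Admissible rate).** A positive $\lambda\in C^1(I)$ is *admissible* if:

- (R1) $\lambda f_Lg_L$ is bounded near $m$;
- (R2) $v\lambda f_Lg_L$ is nondecreasing;
- (R3) $C:=\int_I v\,r_H(v)/\lambda(v)\,dv<\infty$.

Condition (R2) serves only to keep the learned function increasing. Without it, the bound below holds for as long as that function remains strictly increasing. Section 5 gives admissible rates for standard families.

### 4.1 Revenue Inequivalence

Our main result requires nothing of the path beyond measurability (see Appendix B for the full proof).

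**Theorem 1 (Revenue ranking by likelihood-ratio order).** *Let the family be ordered and $\lambda$ admissible. Let $b_0\in C^1(I)$ satisfy $0\le b_0(v)\le v$ and $b_0'>0$. For every measurable path in $\Theta$, Eq. (3) has a unique locally Lipschitz solution. This solution is strictly increasing in $v$, and*
$$\Delta(T)\ge-\frac CT\qquad\text{for all }T>0 .$$

*Proof Sketch.* Let $\rho(v,y)$ be the supremum of $r_\tau(v)$ over the states whose equilibrium bid at $v$ is below $y$. The potential
$$\Phi(b)=\int\frac1{\lambda(v)}\int_0^{b(v)}\rho(v,y)\,dy\,dv \tag{4}$$
lies in $[0,C]$. The difference $\Gamma_\theta-\dot\Phi$ has the form $\int A(v,D)D'\,dv$. The order makes the primitive of $A$ in its second argument nonnegative and nonincreasing in $v$. This forces $\Gamma_\theta\ge\dot\Phi$ in every state. ∎

The next theorem says when the inequality is strict (Appendix C).

**Theorem 2 (Criterion for revenue inequivalence).** *In Thm. 1, suppose that the family is strictly ordered and $\beta_L\le b_0\le\beta_H$. Then*
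$$\Delta(T)\ge kV(T)-\frac CT,\qquad\text{and}\qquad \Delta(T)\to0\iff V(T)\to0 .$$
*In particular, $\liminf_{T\to\infty}\Delta(T)>0$ for every periodic path that is not almost everywhere constant.*

### 4.2 Uniform Distributions

Uniform distributions have moving supports, so they need a convention. Bids at values outside the current support have zero gradient and stay fixed. The function may therefore cease to be monotone across the edge of the support, which has no effect on current payoffs. At each switch of state, we replace it by its increasing rearrangement. Between switches, Eq. (3) is solved along characteristics.

**Theorem 3 (Revenue ranking for moving supports).** *Let the states be uniform distributions on intervals $[m_\theta,M_\theta]\subset[0,\bar v]$, with $(m_\theta-m_\tau)(M_\theta-M_\tau)\ge0$ for all $\theta,\tau$. Let $\lambda\equiv1$, and let $b_0$ be strictly increasing on $(0,\bar v)$ with $0\le b_0(v)\le v$. Every path with finitely many switches in bounded time satisfies*
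$$\Delta(T)\ge-\frac{\bar v^3}{6T}.$$

The proof is in Appendix D. The hypothesis is the likelihood-ratio order for uniform distributions. It is implied by the positive-correlation hypothesis of [2], and it also allows the width to shrink as the lower end rises.

### 4.3 One-Parameter Learning

We now take the model of [2] unchanged. Values are uniform on $[m(t),m(t)+s(t)]$, and bidders bid $v-(v-x(t))/n$. By [2, Eqs. (16)–(17)],
$$\dot x=\frac{m-x}{n(n-1)s},\qquad \Delta(T)=\frac1{n^2T}\int_0^T(m-x)\,dt. \tag{5}$$

**Theorem 4 (Sharp bounds without monotonicity).** *Fix $x(0)$ and a compact set $S$ of pairs $(m,s)$ with $s>0$. Let $h_-\le0\le h_+$ be the minimum and maximum of*
$$h=(m_2-m_1)\,\frac{\sqrt{s_2}-\sqrt{s_1}}{\sqrt{s_2}+\sqrt{s_1}}\qquad\text{over }(m_1,s_1),(m_2,s_2)\in S .$$

*(a) Every measurable path in $S$ satisfies*
$$\frac{h_-}{n^2}-\frac KT\le\Delta(T)\le\frac{h_+}{n^2}+\frac KT .$$
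*Periodic paths bring $\lim\Delta(T)$ arbitrarily close to each of $h_\pm/n^2$.*

*(b) Suppose that $(m_2-m_1)(s_2-s_1)\ge\kappa(m_2-m_1)^2$ on $S$ for some $\kappa>0$, and define $V$ from $m(t)$. Then $\Delta(T)\ge kV(T)-K/T$, and $\Delta(T)\to0$ if and only if $V(T)\to0$. If instead $(m_2-m_1)(s_2-s_1)\le-\kappa(m_2-m_1)^2$, the same holds for $-\Delta$.*

The proof is in Appendix E. Part (b) covers Thms. 1 and 2 of [2]. It also identifies the condition on the path that their strict inequalities need, since a constant path gives a zero gap. Constant $s$ gives $h_\pm=0$, which recovers Thm. 3 of [2].

### 4.4 Key Insight from Theorems

Integrating by parts in Eq. (2) gives, formally,
$$\Gamma_\theta=\int\frac{r_\theta}{\lambda}\,\partial_tb\,dv .$$
Bidders gain while their bids rise and lose while their bids fall, at a rate set by the inverse hazard rate $r_\theta$. Under the order, states with higher equilibrium bids also have higher $r_\theta$. This alone proves nothing, because Eq. (3) transports errors across values, and some bids can fall even in the highest state. The potential (4) shows that the transport never overturns the comparison.

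If a hidden state were drawn once from an ordered family, values would be affiliated, and [6] would give the same ranking in equilibrium. Thm. 1 is thus a linkage principle that holds path by path and out of equilibrium.

## 5 Examples

### 5.1 Bounded Support

Suppose that $I$ is bounded and the ordered densities extend to positive $C^1$ functions on its closure. Then (R1) and (R3) hold for $\lambda=e^{av}$, and
$$\big(\log(\lambda f_Lg_L)\big)'=a+2f_L'/f_L+(n-2)f_L/F_L .$$
Hence $e^{av}$ is admissible for all large $a$. The constant rate is admissible whenever $n\ge2+2\max(|f_L'|/f_L^2)$.

### 5.2 Log-Normal Distribution

The rate $\lambda=f_L^{-2}$ always satisfies (R1) and (R2), because then $\lambda f_Lg_L=(n-1)F_L^{n-2}$. Take log-normal values with fixed $\sigma$ and $\theta=\mu\in[L,H]$. Then $C\le\int vf_L^2/f_H\,dv<\infty$ and
$$\big(\log (f_\theta/f_\tau)\big)'=\frac{\theta-\tau}{\sigma^2v}.$$
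Since $F_\theta$ is Lipschitz in $\theta$, Thms. 1 and 2 apply for every $n$. Families with varying $\sigma$, as simulated in [2], are not ordered and are not covered.

### 5.3 Non-Ordered Cases

Without the order, the ranking under Eq. (3) can be reversed. Appendix F gives an example with two states.

For Eq. (5), the authors of [2] observed gaps of both signs on $S=\{10,20\}^2$. By Thm. 4, the supremum and infimum of the long-run gap on this set are $\pm10(3-2\sqrt2)/n^2$.

## 6 Conclusion

Likelihood-ratio order makes the second-price auction better for the seller in the long run against threshold learners, along every path of the environment. Under strict order, any persistent movement breaks revenue equivalence. Like [2], we assume a common strategy, exact gradients, and continuous time. Whether the ranking survives asymmetric learning remains open.

## References

[1] M. Bichler, P. Hierhager, and J.-S. Höhener. Global last-iterate convergence of symmetric gradient play in Möbius pricing games. arXiv:2611.28897, 2026.

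[2] Y. Fujimoto, K. Ariu, and K. Abe. Time-varyingness in auction breaks revenue equivalence. AAMAS 2026. Full version: arXiv:2410.12306.

[3] Z. Hu, X. Fan, Y. Yao, J. Zhang, and Z. Zhou. Learning to bid in non-stationary repeated first-price auctions. arXiv:2501.13358, 2025.

[4] V. Krishna. *Auction Theory*. Academic Press, 2nd edition, 2009.

[5] R. Kumar, J. Schneider, and B. Sivan. Strategically-robust learning algorithms for bidding in first-price auctions. EC 2024. Full version: arXiv:2402.07363.

[6] P. Milgrom and R. Weber. A theory of auctions and competitive bidding. *Econometrica* 50 (1982), 1089–1122.

[7] R. Myerson. Optimal auction design. *Mathematics of Operations Research* 6 (1981), 58–73.

[8] W. Vickrey. Counterspeculation, auctions, and competitive sealed tenders. *Journal of Finance* 16 (1961), 8–37.

# Appendix

We use the standard consequences of likelihood-ratio order [4, Appendix B]: $F_\theta(v)$ is nonincreasing in $\theta$, while $r_\theta(v)$ and $\gamma_\theta(v)$ are nondecreasing in $\theta$. We drop the subscript of the current state when it is clear.

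## A Detailed Calculation for the Learning Dynamics

A bidder who uses $\tilde b$ against $b$ earns $\int(v-\tilde b)\,G(\xi(\tilde b))f\,dv$. The first variation at $\tilde b=b$ is
$$\int\delta b\,\big[(v-b)g/b'-G\big]f\,dv .$$
Substitute $\delta b=-b'\,\delta\xi$ and $dy=b'\,dv$. The gradient with respect to $\xi$ in $L^2(dy)$ is then $-[(v-b)g/b'-G]f$. Multiplying by $\lambda$ and using $\partial_tb=-b'\,\partial_t\xi$ gives the first form of Eq. (3). The second follows from $(\beta G)'=vg$.

**Lemma 1 (Well-posedness).** *Under the hypotheses of Thm. 1, the solution exists, is unique, is $C^1$ in $v$, and satisfies $0\le b\le v$ and $b'>0$. If $\beta_L\le b_0\le\beta_H$, these bounds persist.*

*Proof.* Put $a_\theta=\lambda f_\theta G_\theta$ and $c_\theta=\lambda f_\theta g_\theta=a_\theta\gamma_\theta$. Eq. (3) is a linear transport equation with characteristics
$$\dot v=a(v),\qquad \dot b=c(v)(v-b).$$
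The ratios $a_\theta/a_L$ and $c_\theta/c_L$ are nondecreasing in $v$. At a fixed $v$, they are bounded over $\Theta$. Hence (R2) gives $(vc_\theta)'\ge0$ for every $\theta$, and (R1) gives
$$a_\theta\le K/\gamma_L\quad\text{near }m,\text{ uniformly in }\theta. \tag{A1}$$
Thus $\frac d{dt}\log G_L(v)\le K$ near $m$, so every backward characteristic reaches time $0$ inside $I$. The coefficients are measurable in $t$ and $C^1$ in $v$, locally uniformly. The method of characteristics therefore gives a unique locally Lipschitz solution, which is $C^1$ in $v$.

Along a characteristic, $\frac d{dt}(v-b)=a-c(v-b)$. Hence $b\le v$, and then $\dot b\ge0$ gives $b\ge0$. By the variational equations, the slope $q=b'$ obeys
$$\dot q=c+c'(v-b)-(c+a')q. \tag{A2}$$
Since $c'\ge-c/v$, we have $c+c'(v-b)\ge cb/v\ge0$, so $q$ stays positive. Finally, Eq. (1) gives
$$\tfrac d{dt}\big(b-\beta_\tau(v)\big)=-c\,(b-\beta_\tau)+a\,(v-\beta_\tau)(\gamma_{\theta(t)}-\gamma_\tau).$$
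Taking $\tau=L$ and $\tau=H$ proves the last claim. ∎

## B Proof of Thm. 1

The next two lemmas cover both ordered families and the uniform families of Thm. 3. In the uniform case, we order the states by their endpoints and use these conventions:

- for $v\le m_\tau$, set $\beta_\tau(v)=v$ and $r_\tau(v)=\infty$;
- for $v\ge M_\tau$, set $r_\tau(v)=\gamma_\tau(v)=0$ and define $\beta_\tau$ by Eq. (1).

Let $I_\theta$ be the interior of the support of $f_\theta$. Put $\bar r=r_H$ for ordered families and $\bar r(v)=\bar v-v$ for uniform ones.

Fix the current state $\theta$. For each state $\tau$, define on $I_\theta$
$$A_\tau=(r_\theta-r_\tau)f_\theta,\qquad D_\tau=(\beta_\theta-\beta_\tau)G_\theta .$$

**Lemma 2 (Comparison of states).** *If $\tau\le\theta$, then $A_\tau\ge0$ is nonincreasing and $D_\tau\ge0$ is nondecreasing. If $\tau\ge\theta$, then $A_\tau\le0$ is nondecreasing and $D_\tau\le0$ is nonincreasing.*

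*Proof.* For an ordered family, $A_\tau=1-F_\theta-(1-F_\tau)f_\theta/f_\tau$. Differentiating and using Eq. (1),
$$A_\tau'=-(1-F_\tau)(f_\theta/f_\tau)',\qquad D_\tau'=(v-\beta_\tau)G_\theta(\gamma_\theta-\gamma_\tau). \tag{A3}$$
This gives the monotonicity. The signs follow from the order of the $r_\tau$ and from $D_\tau\to0$ at the lower end of $I_\theta$.

In the uniform case with $\tau\le\theta$, we have $A_\tau=(M_\theta-\max(v,M_\tau))f_\theta$. With $\tau\ge\theta$, the function $A_\tau$ equals $-\infty$ up to $m_\tau$ and $(M_\theta-M_\tau)f_\theta$ afterwards. The function $D_\tau$ is continuous and piecewise $C^1$. Its derivative is given by Eq. (A3) above $m_\tau$. Below $m_\tau$, which occurs only for $\tau>\theta$, it equals $-G_\theta$. ∎

Define
$$\rho(v,y)=\sup\big(\{0\}\cup\{r_\tau(v):\beta_\tau(v)<y\}\big).$$
This function does not depend on $\theta$ and is nondecreasing in $y$. On $\{y\le v\}$, it is lower semicontinuous and satisfies $0\le\rho\le\bar r$. In the setting of Thm. 1, the potential (4) therefore lies in $[0,C]$.

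**Lemma 3 (Potential inequality).** *Let $b\in C^1(I_\theta)$ satisfy $0\le b\le v$, and let $[v_0,v_1]\subset I_\theta$. Then*
$$\int_{v_0}^{v_1}\rho(v,b(v))f_\theta D'\,dv\le\int_{v_0}^{v_1}Df_\theta\,dv+e_\theta, \tag{A4}$$
*where*
$$e_\theta=v_1(1-F_\theta(v_1))+v_0G_\theta(v_0)\big(2+f_\theta(v_0)\bar r(v_0)\big).$$

*Proof.* For $d\in\mathbb R$, set
$$A(v,d)=\big(r_\theta-\rho(v,\beta_\theta-d/G_\theta)\big)f_\theta=\inf\big(\{1-F_\theta(v)\}\cup\{A_\tau(v):D_\tau(v)>d\}\big).$$
This is nondecreasing in $d$. Lemma 2 determines its dependence on $v$.

- Let $d>0$. Only states $\tau<\theta$ enter the infimum. The set of such states grows with $v$, and every term is nonnegative and nonincreasing. So $A(\cdot,d)$ is nonnegative and nonincreasing.
- Let $d<0$. The state $\theta$ enters with $A_\theta=0$, so only states $\tau\ge\theta$ matter. The set of those that enter shrinks with $v$, and every such term is nondecreasing. So $A(\cdot,d)$ is nonpositive and nondecreasing.

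Consequently, $P(v,d)=\int_0^dA(v,z)\,dz\in[0,\infty]$ is nonincreasing in $v$ for every $d$.

Put $Q(v)=P(v,D(v))$. Since $b$ and $\beta_\theta$ lie in $[0,v]$,
$$|D|\le vG_\theta,\qquad |A(v,D(v))|\le1+f_\theta\bar r,\qquad 0\le Q\le vG_\theta(1+f_\theta\bar r). \tag{A5}$$
For $u<v$, the monotonicity of $P$ in $v$ and of $A$ in $d$ gives
$$Q(v)-Q(u)\le P(v,D(v))-P(v,D(u))\le A(v,D(v))\,(D(v)-D(u)). \tag{A6}$$
On $[v_0,v_1]$, the function $Q$ is therefore the sum of a linear function and a nonincreasing one. Also, $Q'\le A(v,D)D'$ almost everywhere. Hence
$$\int_{v_0}^{v_1}A(v,D)D'\,dv\ge\int_{v_0}^{v_1}Q'\,dv\ge Q(v_1)-Q(v_0)\ge-Q(v_0).$$
Now $\rho(v,b)f_\theta=1-F_\theta-A(v,D)$. Integration by parts bounds the left side of Eq. (A4) by
$$\big[(1-F_\theta)D\big]_{v_0}^{v_1}+\int_{v_0}^{v_1}Df_\theta\,dv+Q(v_0),$$
and Eq. (A5) completes the proof. ∎

*Proof of Thm. 1.* Apply Lemma 3 to $b_t$ and $\theta(t)$. Substitute $f_\theta D'=\partial_tb/\lambda$ and integrate over time. Fubini's theorem and the change of variables $y=b_t(v)$ give
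$$\int_{v_0}^{v_1}\frac1\lambda\int_{b_0(v)}^{b_T(v)}\rho(v,y)\,dy\,dv\le\int_0^T\!\!\int_{v_0}^{v_1}Df_{\theta(t)}\,dv\,dt+T\sup_\theta e_\theta .$$
The left side is at least $-C$.

It remains to remove the boundary error. As $v_1\uparrow M$, we have $v_1(1-F_\theta(v_1))\le v_1(1-F_H(v_1))\to0$, because the mean is finite. As $v_0\downarrow m$, we have $v_0G_\theta(v_0)\le v_0G_L(v_0)\to0$. For the last term, Eq. (A1) gives
$$vG_\theta f_\theta r_H=a_\theta\frac{vr_H}{\lambda}\le K\,\frac{vr_H/\lambda}{\gamma_L}.$$
The numerator is integrable near $m$ by (R3), whereas $\gamma_L=(\log G_L)'$ is not. The ratio thus tends to zero along some sequence $v_0\downarrow m$.

Pass to the limit along this sequence, with $v_1\uparrow M$. Dominated convergence applies because $|D|f_\theta\le vf_\theta$ and every mean is at most that of $f_H$. We obtain $T\Delta(T)\ge-C$. ∎

## C Proof of Thm. 2

Let $E(t)=\|D\|_{L^2(J)}$ at time $t$. By Lemma 1, $\beta_L\le b_t\le\beta_H$.

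**Step 1: the gap controls the tracking error.** On $J$, strict order together with Eqs. (1) and (A3) gives
$$|D_\tau|\le K|\theta-\tau|,\qquad |A_\tau'|\ge k|\theta-\tau| .$$
Take $u<v$ in $J$ and $0<d<D(u)$. Since $D_L(u)\ge D(u)$, the state $L$ enters the infimum defining $A(u,d)$, so the term $1-F_\theta$ is redundant. Every state that enters at $u$ also enters at $v$, and it satisfies $\theta-\tau\ge d/K$. Therefore
$$A(v,d)\le A(u,d)-kd(v-u).$$
Integrating over $d$ improves the first inequality in Eq. (A6) by $k\max(D(u),0)^2(v-u)$. Hence $Q'\le AD'-k\max(D,0)^2$ almost everywhere on $J$. The rest of Appendix B then yields
$$T\Delta(T)\ge-C+k\int_0^T\!\!\int_J\max(D,0)^2\,dv\,dt. \tag{A7}$$

For the negative part, replace $\rho$ by
$$\tilde\rho(v,y)=\inf\big(\{r_H(v)\}\cup\{r_\tau(v):\beta_\tau(v)>y\}\big).$$
It is upper semicontinuous, nondecreasing in $y$, and lies in $[0,r_H]$. The function $A$ becomes
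$$\tilde A(v,d)=\sup\big(\{A_H(v)\}\cup\{A_\tau(v):D_\tau(v)<d\}\big).$$
For $d>0$, the state $\theta$ enters, only states $\tau\le\theta$ matter, and their set shrinks with $v$. So $\tilde A\ge0$ is nonincreasing in $v$. For $d<0$, only states $\tau>\theta$ satisfy $D_\tau<d$, and their set grows with $v$. So $\tilde A\le0$ is nondecreasing in $v$. Appendix B therefore applies to $\tilde\rho$.

If $D(u)<d<0$, then $D_H(u)<d$, and every state with $D_\tau(u)<d$ has $\tau-\theta\ge|d|/K$. Thus $\tilde A(v,d)\ge\tilde A(u,d)+k|d|(v-u)$. This gives Eq. (A7) with $\max(-D,0)$. Averaging the two bounds,
$$T\Delta(T)\ge-C+k\int_0^TE^2\,dt. \tag{A8}$$

**Step 2: the tracking error controls the variation.** Let $j=\min J$, $\tau<\theta$, and $\ell=f_\theta/f_\tau$. For $v\in J$,
$$\gamma_\theta-\gamma_\tau=\frac{(n-1)f_\tau}{F_\theta F_\tau}\int_m^v(\ell(v)-\ell(z))f_\tau(z)\,dz\ge k(\theta-\tau)(v-j)^2 .$$
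By Eq. (A3), $\beta_\theta-\beta_\tau\ge D_\tau\ge k(\theta-\tau)(v-j)^3$ on $J$.

Fix a nonzero $C^1$ function $\psi\ge0$ supported in the interior of $J$. Put $\chi(\theta)=\int\psi\beta_\theta\,dv$ and $X(t)=\int\psi b_t\,dv$. Then
$$|\chi(\theta)-\chi(\tau)|\ge k|\theta-\tau|,\qquad |\chi(\theta(t))-X(t)|\le KE(t),$$
$$|\dot X|=\Big|\int(\psi\lambda f_\theta)'D\,dv\Big|\le KE .$$
For $t\le t'\le t+1$, it follows that
$$|\theta(t')-\theta(t)|\le K\Big(E(t)+E(t')+\int_t^{t'}E\Big). \tag{A9}$$
Squaring and integrating gives $TV(T)\le K\int_0^TE^2\,dt$. With Eq. (A8), this proves the lower bound, and hence that $\Delta\to0$ implies $V\to0$.

**Step 3: the converse.** Suppose that $V\to0$. Fix an integer $N$ and let $W_i=[iN,(i+1)N]$. Split $W_i$ into blocks of length $1/2$, so that points in equal or adjacent blocks are within distance $1$. Apply the triangle inequality through one point of each intermediate block, and average over those points. This gives
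$$\iint_{W_i^2}|\theta(t)-\theta(t')|^2\le K_N\iint_{W_i^2,\ |t-t'|\le1}|\theta(t)-\theta(t')|^2 .$$
Choose $t_i\in W_i$ for which $\int_{W_i}|\theta(t)-\theta(t_i)|^2dt$ is at most its average over $t_i$. By Cauchy–Schwarz,
$$\sum_{W_i\subset[0,T]}\int_{W_i}|\theta(t)-\theta(t_i)|\,dt=o(T). \tag{A10}$$

For any compactly supported $\psi\in C^1(I)$, Eq. (3) gives
$$\Big|\Gamma_\theta(b_t)-\frac d{dt}\int\frac{\psi b_t}\lambda\,dv\Big|\le R(\psi,\theta):=\int vG_\theta\,\big|f_\theta+(\psi f_\theta)'\big|\,dv .$$
The function $R(\psi,\cdot)$ is continuous, since $F_H\le F_\theta\le F_L$ controls both tails uniformly.

Fix $\varepsilon>0$ and a state $\tau$. Take $\psi=\zeta r_\tau$, where the smooth cutoff $\zeta$ rises from $0$ to $1$ near $m$ and falls back to $0$ near $M$. Then
$$f_\tau+(\psi f_\tau)'=(1-\zeta)f_\tau+\zeta'(1-F_\tau).$$
Since $\int|\zeta'|=2$ and $vG_\tau(1-F_\tau)$ vanishes at both ends, we can arrange $R(\psi,\tau)<\varepsilon$. By compactness, there are finitely many such functions and a $\delta>0$ such that every $\delta$-ball in $\Theta$ has $R(\psi,\cdot)<\varepsilon$ for one of them. Using the ball around $\theta(t_i)$,
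$$\Big|\int_{W_i}\Gamma_{\theta(t)}(b_t)\,dt\Big|\le K_\varepsilon+\varepsilon N+\frac{K_\varepsilon}\delta\int_{W_i}|\theta(t)-\theta(t_i)|\,dt ,$$
where $K_\varepsilon$ and $\delta$ do not depend on $N$. Since $\Gamma$ is bounded, Eq. (A10) gives $\limsup|\Delta(T)|\le K_\varepsilon/N+\varepsilon$. Let $N\to\infty$ and then $\varepsilon\to0$.

Finally, for a periodic path that is not almost everywhere constant, $V(T)$ has a positive limit. ∎

## D Proof of Thm. 3

Here $0\le\Phi\le\int_0^{\bar v}v(\bar v-v)\,dv=\bar v^3/6$.

**Between switches.** Consider a spell $[0,t]$ in state $\theta$. The speed $a=f_\theta G_\theta$ is Lipschitz on $I_\theta$ and vanishes at $m_\theta$, so backward characteristics stay in $I_\theta$. Eq. (3) becomes $\partial_tD+aD'=0$. If $z=z(t,v)$ is the foot of the characteristic through $(t,v)$, then
$$b_t(v)=\beta_\theta(v)-\big(\beta_\theta(z)-b_0(z)\big)\frac{G_\theta(z)}{G_\theta(v)}. \tag{A11}$$

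First let $b_0$ be $C^1$ and nondecreasing, with $0\le b_0\le v$. The bounds $0\le b\le v$ persist as in Lemma 1. Since $c'\ge0$, Eq. (A2) gives $\dot q\ge c-(c+a')q$. For $t>0$, the slope on $I_\theta$ is thus bounded below by a positive continuous function that does not depend on $b_0$. The error in Lemma 3 vanishes as $[v_0,v_1]\uparrow I_\theta$, and $b$ is fixed outside $I_\theta$. Integrating as in Appendix B gives
$$\Phi(b_t)-\Phi(b_0)\le\int_0^t\Gamma_\theta(b_{t'})\,dt'. \tag{A12}$$

For a general increasing $b_0$, extend it by $0$ to negative values and mollify from the left. This preserves monotonicity and $0\le b_0\le v$, and it converges almost everywhere. By Eq. (A11) and bounded convergence, Eq. (A12) passes to the limit. So does the lower bound on slopes. Hence $b_t$ is strictly increasing on the current support, and Eq. (2) is the true payoff gap.

**At a switch.** Write
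$$\Phi(b)=\int_0^{\bar v}\int_{\{v:\,b(v)>y\}}\rho(v,y)\,dv\,dy .$$
The set $\{b>y\}$ lies in $(y,\bar v)$. On that interval, $\rho(\cdot,y)$ is nonincreasing, because each $\beta_\tau$ is nondecreasing and each $\max(M_\tau-v,0)$ is nonincreasing. Rearrangement replaces $\{b>y\}$ by the interval of the same length that ends at $\bar v$. It therefore preserves $0\le b\le v$ and does not increase $\Phi$.

Before rearrangement, $b$ is strictly increasing on each of at most three intervals. Its level sets are null, so its rearrangement is strictly increasing. Summing Eq. (A12) over the spells proves the theorem. ∎

## E Proof of Thm. 4

The estimate $x(t)$ stays in the convex hull of $x(0)$ and the possible values of $m$. Hence, for every Borel function $\rho$ bounded on this interval,
$$\Big|\int_0^T\rho(x)\frac{m-x}s\,dt\Big|=n(n-1)\Big|\int_{x(0)}^{x(T)}\rho(y)\,dy\Big|\le K. \tag{A13}$$
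The reflection $(m,x)\mapsto(-m,-x)$ preserves the dynamics and changes the signs of $\Delta$ and $h$. It therefore suffices to treat the lower bound in (a) and the first case of (b).

**Part (a).** Define
$$\rho(x)=\sup\Big(\{0\}\cup\Big\{s\Big(1+\frac{h_-}{x-m}\Big):(m,s)\in S,\ m<x\Big\}\Big).$$
This function is bounded and lower semicontinuous. We claim that
$$m-x-h_-\ge\rho(x)\frac{m-x}s\qquad\text{for all }(m,s)\in S. \tag{A14}$$
For $m\le x$, this follows from the definition and $h_-\le0$. For states with $m_1<x<m_2$, Cauchy–Schwarz and the definition of $h_-$ give
$$-h_-\Big(\frac{s_1}{x-m_1}+\frac{s_2}{m_2-x}\Big)\ge-h_-\frac{(\sqrt{s_1}+\sqrt{s_2})^2}{m_2-m_1}\ge s_1-s_2 .$$
Hence $\rho(x)\le s_2(1-h_-/(m_2-x))$, which is Eq. (A14) for $m>x$. Integrating and using Eq. (A13) proves the bound.

For sharpness, alternate between two states with period $\varepsilon$. Spend the fraction $p_i=\sqrt{s_i}/(\sqrt{s_1}+\sqrt{s_2})$ of each period in state $i$. The solution converges to a periodic orbit whose oscillation is $O(\varepsilon)$. Since $\dot x$ integrates to zero over a period, this orbit is within $O(\varepsilon)$ of
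$$\frac{p_1m_1/s_1+p_2m_2/s_2}{p_1/s_1+p_2/s_2}=p_2m_1+p_1m_2 .$$
Thus $n^2\lim\Delta(T)=(p_2-p_1)(m_2-m_1)+O(\varepsilon)=h+O(\varepsilon)$.

**Part (b).** The hypothesis says that $m_1<m_2$ implies $s_1-\kappa m_1\le s_2-\kappa m_2$. Define
$$\rho(x)=\kappa x+\sup\{s-\kappa m:(m,s)\in S,\ m<x\},$$
where an empty supremum is read as $\min_S(s-\kappa m)$. Checking $m<x$ and $m>x$ separately gives $(s-\rho(x))(m-x)\ge\kappa(m-x)^2$. Divide by $s$, integrate, and use Eq. (A13). With $E=|m-x|$, this yields
$$T\Delta(T)\ge-K+k\int_0^TE^2\,dt .$$
Since $|\dot x|\le KE$, Eq. (A9) holds with $m$ in place of $\theta$. The lower bound follows.

Conversely, suppose that $V\to0$, and take $W_i$ and $t_i$ as in Eq. (A10). By Eq. (5),
$$\tfrac d{dt}|x-m(t_i)|\le K|m-m(t_i)|-k|x-m(t_i)| .$$
Hence $\int_{W_i}E\,dt\le K+K\int_{W_i}|m-m(t_i)|\,dt$. Eq. (A10) gives $\limsup|\Delta(T)|\le K/N$ for every $N$. ∎

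## F Example of a Non-Ordered Family

Let $n=2$, $\lambda\equiv1$, and $I=(0,1)$. Take
$$f_0=1,\qquad f_1=1+\varepsilon(6v^2-6v+1).$$
For small $\varepsilon>0$, both states satisfy $a\le Kv$ and $(vc)'\ge0$. The proof of Lemma 1 thus gives a global increasing solution with $0\le b\le v$.

Alternate between the two states in spells of length $N$. In Eq. (A11), the foot $z(N,v)$ tends to $0$ as $N\to\infty$. Each spell therefore ends within $o(1)$ of its equilibrium in $L^1$, uniformly over the starting strategy.

By Eq. (3) and integration by parts, the gap accumulated during a spell in state $\theta$ equals the change in $\int r_\theta b\,dv$. Every cycle after the first thus contributes $\int_0^1(r_1-r_0)(\beta_1-\beta_0)\,dv+o(1)$. Uniformly in $v$,
$$r_1-r_0=-\varepsilon(1-v)^2(1-4v)+O(\varepsilon^2),\qquad \beta_1-\beta_0=-\tfrac\varepsilon2v^2(1-v)+O(\varepsilon^2).$$
The integral is therefore
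$$\frac{\varepsilon^2}2\int_0^1v^2(1-v)^3(1-4v)\,dv+O(\varepsilon^3)=-\frac{\varepsilon^2}{168}+O(\varepsilon^3).$$
Choosing $\varepsilon$ small and then $N$ large gives $\limsup_{T\to\infty}\Delta(T)<0$. Hence the order in Thm. 1 cannot be dropped. ∎
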